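# Two Gates Are Too Many: The Limits of Aggregate Calibration under Multi-Stage Enrollment

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients enrolled in federated learning (FL) need not represent the target population. When non-enrolled clients cannot be observed, a natural remedy is to reweight the enrolled ones to match known population summaries. Enrollment, however, usually requires passing several gates, such as a device check followed by consent. We ask how many summaries are needed when every gate follows a correctly specified logistic or probit regression. For one gate, the covariate means suffice. For two gates and two continuous covariates, we prove that no fixed finite family of Borel summaries reduces the worst-case error at all. If enrollment probabilities lie in $[p,1]$, the minimax target-population suboptimality over all algorithms is exactly $(1-p)^2G^2/(8p\mu)$, where $G$ measures gradient heterogeneity and $\mu$ is the strong-convexity parameter. Ignoring enrollment already attains this value. For $d$ categorical attributes, the same floor survives all marginal tables of order below $d/3$. In contrast, recording the means before every gate removes the floor, and omitting a single intermediate record restores it in full.

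## 1 Introduction

An FL server learns only from the clients it can reach. Morishita (2026) separates *enrollment*, which decides who is ever reachable, from round-level *participation*. That paper shows that an uncorrected relative weight error $\epsilon_w$ leaves a bias floor of order $\epsilon_w^2G^2/\mu$.

For deployments with no individual data on non-enrolled clients, it proposes *aggregate calibration*. The enrolled clients are reweighted so that a vector $b(Z)$ of covariate functions matches its known population average. Consistency is proved when the conditional mean update is linear in $b(Z)$, a condition that paper describes as unlikely to hold exactly.

There is a second route to consistency, which places the assumption on enrollment instead of on the updates. If enrollment follows one logistic regression, then the covariate means identify the correct weights for every loss. But enrollment combines several conditions: hardware, software and consent. If each follows a regression, the enrollment probability is a product of regressions. With two gates and two covariates this model has six parameters, so one might expect a few more summaries to suffice.

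We show that no finite number does. Our contributions are the following.

1. **An exact floor for all summaries and all algorithms.** With at least two gates, every fixed finite family of Borel summaries leaves the same minimax error as no summaries (Theorem 5.1). The six-parameter model is as hard as a completely unrestricted enrollment mechanism.
2. **A characterization of where summaries must be recorded.** Recording means before every gate removes the floor. If one intermediate stage is unrecorded, no finite family of summaries at the other stages lowers it (Corollary 5.2).
3. **Marginal tables of linear order.** With $d$ categorical attributes and two logistic gates, tables of order below $d/3$ leave the full floor, and tables of order $\lceil 5d/6\rceil$ remove it (Theorem 6.1). One gate needs only order one.

The main tool is a geometric lemma. Measurable functions that are linearly independent on every open subset of a planar domain remain independent on some small copy of any non-algebraic analytic arc.

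## 2 Related Work

**Calibration under a selection model.** Calibration weighting was formalized by Deville and Särndal (1992). Its use for fitting a response or coverage model from population totals is well established (Chang and Kott, 2008), as is calibration in successive phases (Estevao and Särndal, 2002). Kott and Liao (2015) compare the accuracy of one-step and two-step calibration. Proposition 4.1 belongs to this tradition, and we claim no novelty for it. Recent work computes identified sets from aggregate data under convex restrictions on the weights (arXiv:2612.47287). Our restriction is parametric and nonconvex, and we determine the worst case for every choice of summaries.

**Intersections of halfspaces.** Minsky and Papert (1969) showed that intersections of two halfspaces cannot be sign-represented by polynomials of bounded degree. Sherstov (2013) proved that degree $\Omega(d)$ is necessary on $\{0,1\}^d$, and our reduction for tables adapts his modular-sum construction. For arbitrary features, Bun, Mande and Thaler (2019) obtained a quasipolynomial lower bound on the number needed. Bun and Juvekar (2026) obtained $2^{\Omega(d)}$ on integer grids.

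These results concern hard thresholds, which violate positivity, and do not determine an estimation error. We treat smooth gates in the plane, with enrollment probabilities arbitrarily close to one. Our argument uses measurability on a continuum, and we claim no sign-rank bound for finite matrices.

**Selection bias in FL and closest work.** Goetze et al. (2025) correct opt-out and straggler bias by inverse-probability weighting. The closest work is Morishita (2026), whose lower bound concerns methods that converge to the minimizer of a misweighted objective. It leaves open whether population summaries or knowledge of the selection model can lower the floor. Our bound allows both, covers every algorithm, and has the exact constant.

## 3 Problem Formulation and the Uncorrected Floor

**Population and losses.** Client covariates $Z$ follow a finitely supported distribution $P$ on $[0,1]^d$. A client of type $z$ has an $L$-smooth, $\mu$-strongly convex loss $f_z$. The target objective is $F(\theta)=\mathbb E_P f_Z(\theta)$, with minimum $F^\star$. We assume
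$$
\mathbb E_P\|\nabla f_Z(\theta)-\nabla F(\theta)\|^2\le G^2\qquad\text{for all }\theta .
$$
This implies the heterogeneity condition of Morishita (2026) with $B=1$. Enrollment is ignorable, because the loss is a function of $z$.

**Enrollment gates.** Fix a known real-analytic bijection $g:\mathbb R\to(0,1)$ with $g'>0$, such that $t^n(1-g(t))\to0$ as $t\to\infty$ for every $n$. The logistic, probit and complementary log-log models all qualify. An *$s$-gate rule* enrolls type $z$ with probability
$$
\pi(z)=\prod_{j=1}^s g(\ell_j(z)),
$$
where the scores $\ell_j$ are unknown affine functions. We require $\pi\ge p$ on the support of $P$, for a fixed $p\in(0,1)$.

**Information available to the server.** A *summary map* is a Borel function $b:[0,1]^d\to\mathbb R^q$ whose first coordinate is $1$. The server receives

- the population summaries $\mu_b=\mathbb E_P b(Z)$;
- the enrolled measure $Q(z)=\pi(z)P(z)$, including its total mass;
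- the loss of every enrolled type.

The *minimax floor* is
$$
\mathcal R_s(b)=\inf_{\hat\theta}\ \sup_{(P,\pi,f)}\ \mathbb E\big[F(\hat\theta)-F^\star\big],
$$
where $\hat\theta$ ranges over randomized functions of this information.

Such a server can simulate any FL run on independently drawn clients with full participation among the enrolled. Lower bounds on $\mathcal R_s(b)$ therefore hold for every number of clients and rounds. Upper bounds describe the error that remains when sampling and optimization errors are absent.

If two instances give the same information, then
$$
\sum_z Q(z)\,u(z)\,b(z)=0,\qquad u=\frac1\pi-\frac1{\pi'} . \tag{1}
$$
If (1) always forces $u=0$ on the support of $Q$, then $P$ is identified and the floor is zero.

**The cost of ignoring enrollment.** Using the constant propensity $(1+p)/2$ gives relative weight error at most $\epsilon_w=(1-p)/(1+p)$. Define
$$
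\Phi=\frac{(1-p)^2}{8p}\,\frac{G^2}{\mu}=\frac{\epsilon_w^2}{1-\epsilon_w^2}\,\frac{G^2}{2\mu}.
$$

**Proposition 3.1 (No enrollment correction).** *For any enrollment function with values in $[p,1]$, the minimizer $\hat\theta$ of $\sum_zQ(z)f_z$ satisfies $F(\hat\theta)-F^\star\le\Phi$.*

The proof is in Appendix A.

## 4 Debiasing with Stage-Wise Summaries

Let $P_j=g(\ell_1)\cdots g(\ell_j)P$ be the measure of the clients who pass the first $j$ gates. Thus $P_0=P$ and $P_s=Q$. Suppose the system records the totals
$$
m_j=\sum_zP_j(z)\,(1,z),\qquad j=0,\dots,s-1 .
$$
The server can then undo the gates in reverse order. Given $P_j$, it finds an affine $\ell$ with
$$
\sum_z\frac{P_j(z)}{g(\ell(z))}\,(1,z)=m_{j-1}, \tag{2}
$$
and divides $P_j$ by $g(\ell)$. Equation (2) is the first-order condition of a concave maximization.

**Proposition 4.1 (Stage-wise calibration).** *This procedure recovers $P$. In particular, $\mathcal R_1(b)=0$ for $b(z)=(1,z)$.*

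Thus $s(d+1)$ numbers suffice, with no condition linking the updates to the summaries. Appendix A gives the short proof.

## 5 Optimization Error under Population Summaries Alone

Consider first the four types in $\{0,1\}^2$, with $Q$ uniform. Put $\psi(t)=g(a+\lambda t)g(a-\lambda t)$ and compare the rules
$$
\pi(x,y)=\psi(x+y-1),\qquad \pi'(x,y)=\psi(x-y).
$$
The two rules exchange the diagonal and off-diagonal enrollment probabilities. The resulting populations differ whenever $\psi(0)\ne\psi(1)$, yet both have covariate means $1/2$. Adding the summary $xy$ separates this pair. Our main theorem shows that, after any finite number of such repairs, the worst case is as bad as before.

**Theorem 5.1 (Exact floor).** *Let $s\ge2$ and $d\ge2$. For every $q$ and every summary map $b:[0,1]^d\to\mathbb R^q$,*
$$
\mathcal R_s(b)=\Phi=\frac{(1-p)^2}{8p}\,\frac{G^2}{\mu}.
$$
*The lower bound holds already for scalar quadratic losses.*

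The theorem covers moments of any fixed order, histograms, splines and neural-network features, and it requires no continuity.

The proof constructs solutions of (1). For two one-gate rules, $u$ changes sign across a line. An affine summary can change sign across the same line, which prevents cancellation in (1). With two gates the boundary can be a non-algebraic curve. Appendix B shows that some small copy of this curve is missed by every nontrivial linear combination of the summaries, in the sense that none vanishes along it. A small amount of mass near that copy can then cancel any small discrepancy in (1). Appendix C uses this freedom to hide the largest change in population that positivity allows.

**Corollary 5.2 (Every intermediate stage is needed).** *Let $d\ge2$ and $1\le j<s$. Suppose the server receives any fixed finite families of Borel summaries of all the measures $P_i$ with $i\ne j$, but none of $P_j$. Then the minimax floor is $\Phi$.*

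The requirement of two covariates cannot be dropped.

**Proposition 5.3 (One covariate).** *For the logistic link and $d=1$, the moments of order at most $2^{s+1}-3$ give floor zero. In particular, five moments suffice for two gates.*

## 6 Calibration to Marginal Tables

Population information often takes the form of cross-tabulations of region, language or device class. Suppose now that $z=(z_1,\dots,z_d)$ consists of categorical attributes, each with an arbitrary finite number of levels. Scores are additive, $\ell(z)=\sum_i\beta_i(z_i)$, so they are affine in the one-hot encoding.

Let $\mathcal T_s(d,k)$ be the minimax floor when the server knows the joint population distribution of every set of $k$ attributes. Proposition 4.1 gives $\mathcal T_1(d,1)=0$.

**Theorem 6.1 (Tables of linear order).** *If $s\ge2$ and $1\le k<d/3$, then $\mathcal T_s(d,k)=\Phi$. For the logistic link, $\mathcal T_2(d,k)=0$ whenever $\lceil5d/6\rceil\le k\le d$.*

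Neither gate contains an interaction term. Nevertheless, correcting their product requires tables whose order is proportional to $d$. The proof is in Appendix D.

## 7 Discussion

Morishita (2026) argues that selection stages should be modeled separately, because merging them risks misspecification. Our results give a reason to *observe* them separately that applies even to a correct model. A count and a mean vector recorded between consecutive gates achieve what no finite list of population-level statistics can guarantee.

The lower bounds are worst-case statements. The summaries are fixed before the instance, as with a published census. The hard instances use steep gates and rare client types, and those in Theorem 6.1 use attributes with many levels. Calibration may therefore still help on a particular population, or when the gate coefficients are known to be small. We leave open the best rate in $q$ under such a coefficient bound, and the critical table order between $d/3$ and $5d/6$.

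## Appendix A Proofs of the Upper Bounds

**Proof of Proposition 3.1.** Let $\bar\pi=\mathbb E_P\pi$. Since $\mathbb E_P[\pi\nabla f_Z(\hat\theta)]=0$,
$$
\nabla F(\hat\theta)=\mathbb E_P\big[(1-\pi/\bar\pi)\,(\nabla f_Z(\hat\theta)-\nabla F(\hat\theta))\big].
$$
The inequality $\mathbb E_P[(1-\pi)(\pi-p)]\ge0$ gives
$$
\frac{\operatorname{Var}_P\pi}{\bar\pi^2}\le\frac{(1-\bar\pi)(\bar\pi-p)}{\bar\pi^2}\le\frac{(1-p)^2}{4p}.
$$
Now apply Cauchy–Schwarz and $F-F^\star\le\|\nabla F\|^2/(2\mu)$. ∎

**Proof of Proposition 4.1.** The true score $\ell_j$ solves (2). If $\ell$ is another solution, subtract the two equations and take the inner product with the coefficients of $\ell-\ell_j$:
$$
\sum_zP_j(z)\left(\frac1{g(\ell(z))}-\frac1{g(\ell_j(z))}\right)\big(\ell(z)-\ell_j(z)\big)=0 .
$$
Since $1/g$ is strictly decreasing, $\ell=\ell_j$ on the support. Hence $P_j/g(\ell)=P_{j-1}$, and backward induction recovers $P$. ∎

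**Proof of Proposition 5.3.** Here $1/\pi=\prod_j(1+e^{-\ell_j})$. After the constant terms cancel, $u$ is a linear combination of at most $2^{s+1}-2$ real exponentials. By Rolle's theorem, either $u\equiv0$ or $u$ has at most $2^{s+1}-3$ real zeros.

In the second case, let $v$ be a product of linear factors, one at each sign change of $u$, with its sign chosen so that $uv\ge0$. Equation (1) gives $\sum_zQuv=0$. Every zero of $v$ is a zero of $u$, so $u=0$ on the support. ∎

## Appendix B Linear Independence along Non-Algebraic Arcs

The proof has two parts. For smooth functions, rescaling reduces the claim to polynomials, as in the least-term construction of de Boor and Ron (1990). For measurable functions, dependence along all translates of an arc forces smoothness of an associated field of subspaces. This second part is in the spirit of the regularity theory of functional equations (Járai, 2005).

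### B.1 Toolbox

We write $H^\sigma$ for the $L^2$ Sobolev space on $\mathbb R^2$, and $\Pi_{\mathcal N}$ for the orthogonal projector onto a subspace $\mathcal N$.

**(T1) Constant rank.** A continuous matrix field has constant rank on some nonempty open subset of any nonempty open set, namely near a point of maximal rank. There, the projectors onto its range and kernel are locally smooth functions of the matrix.

**(T2) Averaging.** Integrate a continuous positive semidefinite matrix function against a positive weight on an open interval. The range of the integral is the span of the ranges. Its kernel is the intersection of the kernels.

**(T3) Smoothing.** A smooth compactly supported measure on a plane curve with nonzero curvature has Fourier transform $O((1+|\xi|)^{-1/2})$ (Stein, 1993, Ch. VIII, §3). Convolution with it therefore maps $H^\sigma_{\rm loc}$ to $H^{\sigma+1/2}_{\rm loc}$.

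**(T4) Composition and embedding.** For $\sigma\ge0$, a smooth function of a continuous vector-valued $H^\sigma_{\rm loc}$ function is in $H^\sigma_{\rm loc}$ (Tao, 2006, Lemma A.9). Also $H^\sigma_{\rm loc}\subset C^J$ when $\sigma>J+1$.

### B.2 Formal statement and proof

**Lemma B.1 (Spanning arcs).** *Let $V$ be a Euclidean space of dimension $n$, let $U\subset\mathbb R^2$ be nonempty and open, and let $b:U\to V\setminus\{0\}$ be Borel. Assume that no nonzero $a\in V$ satisfies $a\cdot b=0$ almost everywhere on a nonempty open subset of $U$. Let $\gamma(t)=(t,\varphi(t))$, $t\in I$, be a bounded analytic arc on an open interval, on which no nonzero polynomial vanishes identically.*

*Then there is a nonempty open $U_1\subset U$ with the following property. For each $z_0\in U_1$ and each sufficiently small $\tau>0$, every neighborhood of $z_0$ contains a positive-measure set of points $h$ such that no nonzero $a\in V$ satisfies*
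$$
a\cdot b(h+\tau\gamma(t))=0\quad\text{for almost every }t\in I .
$$

*Proof.* The arc is not a line, so we can fix $t_0$ with $\varphi''(t_0)\ne0$. The *$J$-jet* of a function of $t$ is the list of its derivatives of orders $0,\dots,J$. Choose $J\ge n$ so that no nonzero polynomial of degree below $n$, composed with $\gamma$, has zero $J$-jet at $t_0$. This is possible because the polynomials with zero $J$-jet form decreasing finite-dimensional spaces, whose intersection is trivial by analyticity.

A *cover* is a $C^J$ field $\Pi$ of orthogonal projectors of constant rank, defined on a nonempty open subset of $U$, with $\Pi b=b$ almost everywhere. The identity is a cover. Choose a cover $\Pi$ of least rank, with domain $U_1$.

**Step 1: The cover has nondegenerate Taylor polynomials.** For $0\le j\le n$, put
$$
K_j(z)=\bigcap_{|\alpha|\le j}\ker\partial^\alpha\Pi(z).
$$
Shrink $U_1$ to a disc on which all these spaces have constant dimension. Since $\dim K_0\le n-1$, we have $K_j=K_{j+1}$ for some $j\le n-1$.

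The projector $R$ onto $K_j$ is $C^1$. Differentiating $(\partial^\alpha\Pi)R=0$ for $|\alpha|\le j$, and using $K_j=K_{j+1}$, gives $(\partial^\alpha\Pi)\partial_iR=0$. Hence $R\,\partial_iR=\partial_iR$, and by transposition $(\partial_iR)R=\partial_iR$. Differentiating $R^2=R$ now gives $\partial_iR=0$.

Thus $K_j$ is a constant subspace, and it is orthogonal to $b$ almost everywhere on $U_1$. By hypothesis it is zero. Therefore $K_{n-1}=\{0\}$ throughout $U_1$.

**Step 2: The cover spans along small arcs.** Fix $z_0\in U_1$. We claim that, for small $\tau$, no unit vector $a$ makes the $J$-jet of $\Pi(z_0+\tau\gamma(t))a$ vanish at $t_0$.

Suppose such vectors $a_\tau$ exist along a sequence $\tau\to0$. Let $T_\tau$ be the Taylor polynomial of degree $n-1$ at zero of $\xi\mapsto\Pi(z_0+\tau\xi)a_\tau$. By Step 1, its coefficient norm is at least a positive constant times $\tau^{n-1}$. The remainder is $O(\tau^n)$ in $C^J$ on bounded sets. A subsequence of $T_\tau/\|T_\tau\|$ therefore converges to a nonzero $V$-valued polynomial of degree below $n$ with zero $J$-jet along $\gamma$. This contradicts the choice of $J$.

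Fix a small $\tau$ and write $\zeta=\tau\gamma$. Injectivity of the map from $a$ to the jet is an open condition. So there is an arbitrarily small open box $H_0\times I_0$ around $(z_0,t_0)$, with $\varphi''\neq0$ on $\overline{I_0}$ and $H_0+\zeta(I_0)\subset U_1$, such that

> $(\ast)$ for every $h\in H_0$ and every nonempty open interval $I'\subset I_0$, the ranges of $\Pi(h+\zeta(t))$, $t\in I'$, span $V$.

Put $X=bb^\top/|b|^2$, extended by zero outside $U$, and
$$
A(h)=\int_{I_0}X(h+\zeta(t))\,dt .
$$
It suffices to show that $A$ is nonsingular on a positive-measure subset of $H_0$. Suppose instead that it is singular almost everywhere.

**Step 3: From measurable to continuous subspaces.** A *trap* on a nonempty open set $O\subset H_0\times I_0$ is a pair of continuous fields of subspaces $\mathcal N(z)$ and $\mathcal L(h)$ of constant dimensions. They are defined on the images of $O$ under $(h,t)\mapsto h+\zeta(t)$ and $(h,t)\mapsto h$ respectively, and satisfy
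$$
b(z)\in\mathcal N(z)\ \text{ a.e.},\qquad
\mathcal N(h+\zeta(t))\subset\mathcal L(h)\ne V\ \text{ for all }(h,t)\in O .
$$
We construct a trap.

Replace $H_0$ by a nonempty open subset that minimizes $r=\operatorname{ess\,sup}\operatorname{rank}A$. Then $1\le r<n$, and rank $r$ occurs with positive measure in every nonempty open subset of $H_0$. Define
$$
Y(h)=\big(\lambda_r(A(h))\,\mathrm{Id}-A(h)\big)_+ ,
$$
where $\lambda_r$ is the $r$th largest eigenvalue and $(\cdot)_+$ is the matrix positive part. This is a Lipschitz function of $A(h)$. Almost everywhere it equals $\lambda_r(A)\Pi_{\ker A}$. Consequently:

- $Y\ne0$ with positive measure in every nonempty open subset of $H_0$;
- $Y(h)\,b(h+\zeta(t))=0$ for almost every $(h,t)\in H_0\times I_0$.

Choose a nonempty open $W$ and an open interval $I_1\subset I_0$ with $W-\zeta(I_1)\subset H_0$. For $z\in W$, set
$$
B(z)=\int_{I_1}Y(z-\zeta(t))\,dt .
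$$
By Fubini's theorem, $B(z)b(z)=0$ almost everywhere. Moreover,
$$
\|B(z)-B(z')\|\le C\int_{I_1}\!\int_{I_0}\big\|X(z+\zeta(t')-\zeta(t))-X(z'+\zeta(t')-\zeta(t))\big\|\,dt'\,dt .
$$
The map $(t,t')\mapsto\zeta(t')-\zeta(t)$ has Jacobian $\tau^2|\varphi'(t')-\varphi'(t)|$, which is nonzero for $t\ne t'$. It therefore pushes Lebesgue measure forward to a measure with an integrable density. Since $X$ is bounded and translation is continuous in $L^1_{\rm loc}$, the field $B$ is continuous.

Shrink $W$ so that $B$ has constant rank, and put $\mathcal N=\ker B$. Because $Y\succeq0$, for each $z\in W$ the matrix $Y(z-\zeta(t))$ annihilates $\mathcal N(z)$ for almost every $t\in I_1$. Choose a box $H\times I_2\subset H_0\times I_1$ with $H+\zeta(I_2)\subset W$, and put
$$
A_1(h)=\int_{I_2}\Pi_{\mathcal N}(h+\zeta(t))\,dt .
$$
By Fubini's theorem, $YA_1=0$ almost everywhere on $H$. The continuous field $A_1$ is thus singular on a dense set, and hence everywhere. Shrink $H$ so that its rank is constant, and let $\mathcal L$ be its range. By (T2), $(\mathcal N,\mathcal L)$ is a trap.

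**Step 4: From continuous to smooth subspaces.** Among all traps, choose one that minimizes $\dim\mathcal L-\dim\mathcal N$. Its restrictions to smaller open sets are also minimal. Suppose $\Pi_{\mathcal N}\in H^\sigma_{\rm loc}$, which holds initially with $\sigma=0$.

Choose a box $H\times I'$ compactly contained in $O$, and a smooth $\chi\ge0$ that is positive exactly on $I'$. By (T3), the continuous field
$$
h\mapsto\int\chi(t)\,\Pi_{\mathcal N}(h+\zeta(t))\,dt
$$
is in $H^{\sigma+1/2}_{\rm loc}$. Shrink $H$ so that its rank is constant. By (T2), its range is contained in $\mathcal L$ and forms a trap with $\mathcal N$. Minimality forces this range to equal $\mathcal L$. By (T1) and (T4), $\Pi_{\mathcal L}\in H^{\sigma+1/2}_{\rm loc}$ on $H$. Replace $O$ by $H\times I'$.

Next choose a box in the coordinates $(z,t)=(h+\zeta(t),t)$, compactly contained in $O$, with a corresponding cutoff $\chi$. The continuous field
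$$
z\mapsto\int\chi(t)\,\big(\mathrm{Id}-\Pi_{\mathcal L}(z-\zeta(t))\big)\,dt
$$
is in $H^{\sigma+1}_{\rm loc}$. On an open set where its rank is constant, its kernel contains $\mathcal N$ and forms a trap with $\mathcal L$. By minimality this kernel equals $\mathcal N$. Thus $\Pi_{\mathcal N}\in H^{\sigma+1}_{\rm loc}$ after shrinking $O$.

After finitely many repetitions, $\Pi_{\mathcal N}$ is $C^J$.

**Step 5: Contradiction.** Shrink $O$ once more so that
$$
\mathcal N\cap\operatorname{range}\Pi=\ker(2\,\mathrm{Id}-\Pi_{\mathcal N}-\Pi)
$$
has constant dimension. The projector onto this intersection is a cover. Since $\Pi$ has least rank, $\operatorname{range}\Pi\subset\mathcal N$. Hence $\operatorname{range}\Pi(h+\zeta(t))\subset\mathcal L(h)\ne V$ on $O$, contradicting $(\ast)$. ∎

## Appendix C Proof of the Exact Floor

### C.1 The boundary curve

**Lemma C.1.** *For $c\in(0,1)$, let $\varphi(t)=-g^{-1}(c\,g(t))$. No nonzero polynomial vanishes on an arc of the graph of $\varphi$.*

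*Proof.* By analyticity, such a polynomial would vanish on the whole graph. As $t\to\infty$, $\varphi(t)$ tends to $\varphi_\infty=-g^{-1}(c)$ without ever equalling it, and $|\varphi(t)-\varphi_\infty|=O(1-g(t))$.

Write the polynomial as $(y-\varphi_\infty)^mR(x,y)$ with $R(\cdot,\varphi_\infty)\not\equiv0$. Then $R(t,\varphi(t))=0$ for all $t$. The tail condition on $g$ gives $R(t,\varphi_\infty)\to0$, which is impossible for a nonzero polynomial in $t$. ∎

### C.2 Two indistinguishable populations

A measurable function is approximately continuous at almost every point $z$ (Evans and Gariepy, 1992, §1.7). This means that $\{|b-b(z)|>\delta\}$ has density zero at $z$ for every $\delta>0$. We use the following consequence, both on a line and in the plane.

**(AC)** If $b$ is approximately continuous at $z$, the set $D$ has full measure near $z$, and $\eta$ is any vector, then there are points $z_\tau\in D$ with
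$$
z_\tau=z+\tau\eta+o(\tau),\qquad b(z_\tau)\to b(z)\qquad(\tau\downarrow0).
$$
Indeed, for each $\delta>0$, the ball of radius $\delta\tau$ about $z+\tau\eta$ occupies a fixed fraction of a ball about $z$.

**Proposition C.2 (Hard pair).** *Let $b$ be a summary map on $[0,1]^2$, and let $\delta>0$. There are two-gate rules $\pi,\pi'$, finitely supported distributions $P,P'$, and a point $z^+$ such that*

1. *$\pi P=\pi'P'$, and $\pi,\pi'>p$ on the common support;*
2. *$\mathbb E_Pb=\mathbb E_{P'}b$;*
3. *$\big|P(z^+)-\frac1{1+p}\big|<\delta$ and $\big|P'(z^+)-\frac p{1+p}\big|<\delta$.*

*If $b$ is continuous, the support can be chosen in $\mathbb Q^2$.*

*Proof.* Fix $p<\alpha<\beta<c<c'<1$, with $\alpha$ close to $p$ and $\beta$ close to $1$. We construct two rules and finitely many masses $\nu(z)\ge0$, placed where $\pi,\pi'>p$, such that
$$
\sum_z\nu(z)\left(\frac1{\pi(z)}-\frac1{\pi'(z)}\right)b(z)=0 . \tag{3}
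$$
Two points will have mass one, with $(\pi,\pi')$ arbitrarily close to $(\alpha,\beta)$ and $(\beta,\alpha)$ respectively. The remaining total mass will be arbitrarily small.

This suffices. Take $P\propto\nu/\pi$ and $P'\propto\nu/\pi'$. The first coordinate of (3) shows that their normalizers agree, which gives properties 1 and 2. The first unit mass receives probabilities close to $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$, which gives property 3.

**Step 1: Localization.** The *essential span* of $b$ on a set is the smallest subspace that contains $b(z)$ for almost every $z$ in the set. Choose a nonempty open $U\subset(0,1)^2$ whose essential span $V$ has least dimension. Every nonempty open subset of $U$ then has essential span $V$.

Call $z\in U$ *good* if $b(z)\in V$ and $b$ is approximately continuous at $z$. Almost every point of $U$ is good. Let $\gamma$ be the graph from Lemma C.1 over a bounded open interval $I$ on which $cg>p$. Lemma B.1 applies to a modification of $b$ on a null set, and gives an open set $U_1$.

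**Step 2: A reference line.** Choose a horizontal line $y=y^*$ meeting $U_1$, on which almost every point of $U_1$ is good. Among its open segments in $U_1$, choose one, $\Lambda$, whose essential span $V_1\subset V$ with respect to length has least dimension. Let $\Lambda'$ be the set of good points of $\Lambda$ at which $b\in V_1$. It has full length in $\Lambda$.

Choose $z^*=(x^*,y^*)\in\Lambda$ at which $b|_\Lambda$ is approximately continuous. By minimality of $V_1$, there are $z_1,\dots,z_l\in\Lambda'$ strictly to the right of $z^*$ whose $b$-values form a basis of $V_1$. Also fix $z_0=(x^*,y_0)\in U_1$ with $y_0>y^*$.

**Step 3: Three of the four gates.** For almost every $h$ near $z_0$, almost every point of $h+\tau\gamma(I)$ is good. So for each small $\tau$, Lemma B.1 gives $h=(h_1,h_2)$ with $|h-z_0|<\tau^2$ such that the $b$-values at the good points of this arc span $V$. Define
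$$
\pi(x,y)=c\,g\!\left(\frac{x-h_1}{\tau}\right),\qquad
\pi_0(x,y)=g\!\left(\frac{h_2-y}{\tau}\right),\qquad
u_0=\frac1\pi-\frac1{\pi_0}.
$$
The factor $c$ is a gate with a constant score. On the arc, $\pi=\pi_0>p$ and $\nabla u_0\ne0$. For small $\tau$, the arc lies in the open set
$$
\Omega=\{z\in U:\ y>y^*,\ \pi>p,\ \pi_0>p\}.
$$

The vectors $u_0(z)b(z)$, over good $z\in\Omega$, generate $V$ as a convex cone. Otherwise some nonzero $a\in V$ would satisfy $u_0\,a\cdot b\ge0$ at all these points. Applying (AC) at a good point of the arc, in both normal directions, would give $a\cdot b=0$ there. This contradicts the choice of $h$.

Hence there is a finite set $S_0\subset\Omega$ of good points such that
$$
\operatorname{conv}\{u_0(z)b(z):z\in S_0\}\ \text{ contains a ball about }0\text{ in }V. \tag{4}
$$

**Step 4: Balancing on the line.** Let $\tau\to0$. By (AC) on $\Lambda$, there are points $z^+_\tau,z^-_\tau\in\Lambda'$ with first coordinates
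$$
x^*+\tau g^{-1}(\alpha/c)+o(\tau)\qquad\text{and}\qquad x^*+\tau g^{-1}(\beta/c)+o(\tau),
$$
whose $b$-values both tend to $b(z^*)$. We then have
$$
\pi(z_\tau^+)\to\alpha,\qquad\pi(z_\tau^-)\to\beta,\qquad\pi(z_i)\to c,\qquad\pi_0|_\Lambda\to1 .
$$

To a *labelled point* $(z,\lambda)$, with $z\in\Lambda'$ and $\lambda\in(p,c']$, attach the vector
$$
\left(\frac1{\pi(z)}-\frac1\lambda\right)b(z)\in V_1 .
$$
Give mass one to $(z_\tau^+,\beta)$ and to $(z_\tau^-,\alpha)$. The sum of their vectors tends to zero.

The vectors of $(z_i,\beta)$ and $(z_i,c')$ are multiples of $b(z_i)$, with coefficients tending to $1/c-1/\beta<0$ and $1/c-1/c'>0$. Since the $b(z_i)$ form a fixed basis of $V_1$, nonnegative masses of total $o(1)$ on these $2l$ labelled points cancel the sum exactly.

Now fix $\tau$ so small that these masses and the errors in the limits above are as small as desired, and $\pi_0>c'$ on $\Lambda$.

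**Step 5: The fourth gate realizes the labels.** Put
$$
\pi'_M(x,y)=\pi_0(x,y)\,g\big(M(y-y^*)\big).
$$
For each labelled point $(z,\lambda)$ of Step 4, apply (AC) in the plane at scale $1/M$, with $\eta=\big(0,g^{-1}(\lambda/\pi_0(z))\big)$. This gives good points $z_M$ with
$$
b(z_M)\to b(z),\qquad \pi(z_M)\to\pi(z),\qquad \pi'_M(z_M)\to\lambda\qquad(M\to\infty).
$$
Move the mass of each labelled point to its $z_M$. With $\pi'=\pi'_M$, the left side of (3) is then a vector $e_M\in V$ that tends to zero.

On $S_0$ we have $\pi'_M\to\pi_0$. For large $M$, property (4) therefore holds with $1/\pi-1/\pi'_M$ in place of $u_0$, for a ball of half the radius. Nonnegative masses on $S_0$ of total $O(|e_M|)$ cancel $e_M$ exactly. For large $M$ both rules exceed $p$ at every point used, so (3) holds as required.

If $b$ is continuous, every point of $U$ is good. The set $S_0$ and the points $z_M$ may then be chosen rational. ∎

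### C.3 From indistinguishability to optimization error

**Proof of Theorem 5.1.** Proposition 3.1 gives the upper bound. For the lower bound, restrict $b$ to a two-dimensional face of the cube and apply Proposition C.2. If $s>2$, add the same constant gates to both rules, with values close enough to one to preserve the bound $p$.

Let $a=P(z^+)$ and $a'=P'(z^+)$. In both instances use the losses
$$
f_z(\theta)=\frac\mu2\big(\theta-\Delta\mathbf 1\{z=z^+\}\big)^2,\qquad
\Delta^2=\frac{G^2}{\mu^2\max\{a(1-a),\,a'(1-a')\}} .
$$
Both instances satisfy the heterogeneity bound and give the server identical information. Their minimizers are $\Delta a$ and $\Delta a'$. For any output, the average of the two suboptimalities is at least
$$
\frac{\mu\Delta^2(a-a')^2}{8}
=\frac{G^2}{8\mu}\,\frac{(a-a')^2}{\max\{a(1-a),\,a'(1-a')\}} .
$$
As $\delta\to0$, this tends to $(1-p)^2G^2/(8p\mu)$. ∎

**Proof of Corollary 5.2.** Let $b$ concatenate all the summary maps. Place the hard pair of rules at gates $j$ and $j+1$. Make all other gates common constants close to one.

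For $i<j$, the measures $P_i$ and $P_i'$ are the same multiple of $P$ and $P'$, so their summaries agree. For $i>j$, we have $P_i=P_i'$. The preceding proof applies unchanged. ∎

## Appendix D Proofs for Marginal Tables

**Lower bound in Theorem 6.1.** Apply Proposition C.2 with $b$ equal to all monomials of degree at most $k$. The support is rational. After scaling, it lies in $\{0,\dots,T-1\}^2$ for some integer $T$. Scaling preserves both the affine scores and the equality of moments.

**Step 1: Encoding.** Encode a point $\xi$ of this grid by $3k+1\le d$ random attributes.

- Draw $k+1$ *shares* $a_0,\dots,a_k\in\{0,\dots,T-1\}^2$ uniformly, subject to $\sum_ia_i\equiv\xi\pmod T$.
- Let $t=(\sum_ia_i-\xi)/T\in\{0,\dots,k\}^2$. Draw two independent blocks of $k$ bits, uniformly subject to having sums $t_1$ and $t_2$.

Any further attributes are constant. The identity $\xi=\sum_ia_i-Tt$ expresses $\xi$ as an additive function of the attributes. Affine scores in $\xi$ therefore become additive scores. Encoding $P$ and $P'$ by this same procedure preserves the equality of their enrolled measures.

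**Step 2: Equality of the tables.** Consider a table cell that specifies $k_1$ shares and $k_2$ bits, with $k_1+k_2\le k$. In a block with sum $t_1$, a given pattern on $j$ bits with $i$ ones has probability
$$
\frac{(t_1)_i\,(k-t_1)_{j-i}}{(k)_j},
$$
where $(\cdot)_i$ is the falling factorial. The same formula holds for the other block.

Conditional on $\xi$ and the shares, the cell probability is thus an indicator of $k_1$ shares times a polynomial of degree at most $k_2$ in $t$. Substitute $t=(\sum_ia_i-\xi)/T$ and expand. Each term is a monomial in $\xi$ of degree at most $k$, times a function of at most $k_1+k_2\le k$ shares.

Any $k$ shares are jointly uniform, whatever the value of $\xi$. So the cell probability given $\xi$ is a polynomial of degree at most $k$, and it has the same mean under $P$ and $P'$.

The argument of Appendix C.3, with the event $\{\xi=z^+\}$, gives $\mathcal T_s(d,k)\ge\Phi$. Proposition 3.1 gives equality. ∎

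**Upper bound in Theorem 6.1.** For two logistic gates,
$$
\frac1\pi=1+e^{-\ell_1}+e^{-\ell_2}+e^{-\ell_1-\ell_2}.
$$
Hence $u=\sum_{r=1}^6\pm\prod_{i=1}^dT_{r,i}(z_i)$ for positive functions $T_{r,i}$. Partition the attributes into six groups $D_1,\dots,D_6$, each of size at least $\lfloor d/6\rfloor$, and put
$$
\omega(z)=\prod_{r=1}^6\ \prod_{i\in D_r}T_{r,i}(z_i)^{-1}>0 .
$$
The $r$th term of $\omega u$ does not depend on the attributes in $D_r$. So $\omega u$ is a sum of functions of at most $d-\lfloor d/6\rfloor=\lceil5d/6\rceil$ attributes each, and it lies in the span of the table indicators. Equation (1) gives $\sum_zQ\,\omega\,u^2=0$. Therefore $u=0$ on the support, and $P$ is identified. ∎
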